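# The integrality gap of star colorings on chordal graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum $k$-star colorable subgraph problem asks for a heaviest induced subgraph of a node-weighted graph that has a proper $k$-coloring without a bicolored 4-path. We determine how well its linear relaxation by packing, clique, and star inequalities performs on chordal graphs. We first show that, for $j\le m$, the share of the total weight that $\binom{j+1}{2}$ colors guarantee on chordal graphs of clique number at most $m$ is exactly $j/m$, and that fewer colors guarantee less. The same construction shows that the worst-case integrality gap on chordal graphs is $\sqrt{k/2}+O(1)$. Finally, we prove that for weights in $[1,W]$, $W\ge16$, this gap is $\Theta(\min\{\sqrt k,\ \log W/\log\log\log W\})$, while for unit weights it is at most 2.

## 1. Introduction

A *star coloring* of a graph is a proper coloring in which every path on four nodes receives at least three colors. Hojny and Pfetsch [9] introduced the polytope $\mathrm P_k^\star(G)$ of star colorings of induced subgraphs of $G$ with at most $k$ colors. They showed that, for $k\ge2$, packing, clique, and nonnegativity inequalities describe it exactly when $G$ is trivially perfect and, if $k\geq 3$, diamond-free. They also observed that adding star inequalities does not give a complete description even for paths.

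In this article, we ask how far the resulting linear programming bound can be from the optimum. We consider chordal graphs, which include trivially perfect graphs and paths. On these graphs, the bound is within a factor of 2 of the maximum weight of an ordinary $k$-colorable subgraph. A gap that grows with $k$ is therefore caused by the star condition.

The question leads to an extremal problem. A chordal graph of clique number $m$ has an $m$-coloring. Its $j$ heaviest color classes carry at least a share $j/m$ of the weight, and they can be recolored to a star coloring with $\binom{j+1}{2}$ colors. We prove that this procedure is optimal in the worst case, for all $j\le m$. For numbers of colors that are not of the form $\binom{j+1}{2}$, we determine the guaranteed share up to an error smaller than $1/m$.

It follows that the worst-case integrality gap on chordal graphs lies between $\sqrt{k/2}$ and $\sqrt{k/2}+5/2$. The lower bound persists if one adds all inequalities that are valid for ordinary colorings, together with all valid inequalities whose support has bounded chromatic number.

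For unit weights, in contrast, the gap is at most 2. We determine the transition between the two cases up to absolute constants: for weights in $[1,W]$, $W\geq 16$, the gap has order $\min\{\sqrt k,\log W/\log\log\log W\}$.

Earlier work on star colorings of chordal graphs concerns colorings of *all* nodes. Fertin et al. [6] proved that $\binom{m+1}{2}$ colors suffice for treewidth $m-1$. Albertson et al. [1] proved that this is tight, which is the case $j=m$ of our first result. Dębski et al. [4] extended this tightness to centered colorings, and Benítez-Bobadilla et al. [2] characterized the 3-star colorable chordal graphs.

For subgraphs, Knauer and Ueckerdt [12] showed that a graph of treewidth $m-1$ has an induced subgraph on at least a share $k/(k+m)$ of its nodes whose components have at most $k$ nodes. Thus $m$ colors suffice to star color half of the *nodes*, whereas our result shows that half of the *weight* can require about $m^2/8$ colors. Weighted questions of this type were studied for treedepth and component size by Dvořák and Sereni [5], whose estimates concern fixed treewidth and shares tending to 1. We are not aware of earlier work on the weighted share for star colorings or on the integrality gap of the relaxation in [9].

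Section 2 collects notation and known facts. Section 3 treats the extremal problem, and Section 4 applies it to the relaxation. Bounded weights are the subject of Section 5, and Section 6 lists the remaining questions.

## 2. Notation and basic facts

Graphs $G=(V,E)$ are finite and simple. Weights $w\in\mathbb R^V$ are nonnegative and not all zero. We write $w(S)=\sum_{v\in S}w_v$, $[n]=\{1,\dots,n\}$, and $\log=\log_2$. The closed neighborhood of a node $v$ is $\Gamma[v]$, and $\Gamma(S)$ is the set of nodes outside $S$ with a neighbor in $S$.

A *$k$-star subcoloring* of $G$ is a star coloring of an induced subgraph $G[S]$ with at most $k$ colors. We call $S$ its *colored set*. The maximum of $w(S)$ is denoted by $\alpha_k^\star(G,w)$, and $\alpha_0^\star(G,w)=0$. The polytope $\mathrm P_k^\star(G)\subseteq\mathbb R^{V\times[k]}$ is the convex hull of the incidence matrices of these subcolorings. For ordinary colorings, we denote the corresponding optimum by $\alpha_k(G,w)$ and the polytope, studied in [11], by $\mathrm P_k(G)$.

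Let $\mathrm{LP}_k(G,w)$ be the maximum of $\sum_{v\in V}\sum_{c\in[k]}w_vx_{vc}$ over all $x\ge0$ that satisfy the *packing*, *clique*, and *star inequalities* of [9]:

$$
\begin{aligned}
\sum_{c\in[k]}x_{vc}&\le1&&\text{for all }v\in V,\\
\sum_{v\in C}x_{vc}&\le1&&\text{for all cliques }C\text{ and }c\in[k],\\
\sum_{v\in P}(x_{vc}+x_{vc'})&\le3&&\text{for all 4-paths }P\text{ and distinct }c,c'\in[k].
\end{aligned}
\tag{1}
$$

**Definition 1.** The *guaranteed share* $\rho(k,m)$ is the infimum of $\alpha_k^\star(G,w)/w(V)$ over all weighted chordal graphs of clique number at most $m$. The *integrality gap* $\gamma(k)$ is the supremum of $\mathrm{LP}_k(G,w)/\alpha_k^\star(G,w)$ over all weighted chordal graphs. If the weights are restricted to $[1,W]$, we denote this supremum by $\gamma(k,W)$.

Deleting edges preserves star colorings. Hence $\rho(k,m)$ does not change if the infimum is taken over all graphs of treewidth less than $m$.

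Chordal graphs are perfect, so their stable set polytopes are described by clique and nonnegativity inequalities [3]. By Gavril [8], they are exactly the intersection graphs of subtrees $T_v$, $v\in V$, of a tree $T$. We speak of *vertices* of $T$ and *nodes* of $G$. Each *bag* $B_t=\{v:t\in T_v\}$ is a clique, and each clique lies in a bag. We always root $T$, and call the vertex of $T_v$ nearest to the root the *top* of $v$.

**Proposition 2** (Fertin et al. [6]; see also [1]). *Every chordal graph of clique number at most $j$ has a star coloring with at most $\binom{j+1}{2}$ colors.*

Given a star subcoloring with colored set $S$ and a node $v\in S$, define

$$D(v)=\{u\in\Gamma[v]\cap S:\ \text{no other node of }\Gamma[v]\cap S\text{ has the color of }u\}.$$

The next lemma is a form of the description of star colorings by orientations in [1].

**Lemma 3.** *For every $k$-star subcoloring and every colored node $v$, we have $v\in D(v)$ and $|D(v)|\le k$. If $u$ and $v$ are colored and adjacent, then $u\in D(v)$ or $v\in D(u)$.*

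*Proof.* The coloring is proper, and the nodes of $D(v)$ have distinct colors. This gives the first assertion. If the second fails, then $v$ has a neighbor $u'\ne u$ with the color of $u$, and $u$ has a neighbor $v'\ne v$ with the color of $v$. Then $u',v,u,v'$ is a bicolored 4-path. ∎

## 3. The star colorable share of a chordal graph

Let $f\colon[0,\infty)\to[0,\infty)$ be the piecewise linear function that interpolates the values $f\big(\binom{j+1}{2}\big)=j$ for $j=0,1,2,\dots$. Explicitly,

$$f\Big(\tbinom{j+1}{2}+s\Big)=j+\frac{s}{j+1}\qquad\text{for }0\le s\le j+1.$$

Its slopes are $1,\frac12,\frac13,\dots$, so $f$ is strictly increasing and concave.

**Theorem 4.** *For all positive integers $k$ and $m$,*

$$\frac{\min\{\lfloor f(k)\rfloor,m\}}{m}\ \le\ \rho(k,m)\ \le\ \frac{f(k)}{m}.$$

*In particular, for $1\le j\le m$ we have $\rho\big(\binom{j+1}{2},m\big)=j/m$, and $\rho(k,m)<j/m$ for all $k<\binom{j+1}{2}$.*

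Our construction attaches a copy of a smaller instance to each node of a base graph, a recursion that goes back to [1]. A colored node $v$ of the base graph forbids, on its copy, the colors of the base nodes in $D(v)$. The new ingredient is a weighted base graph in which these sets must be large whenever much weight is colored.

**Lemma 5.** *For all positive integers $k,m$ and every $\varepsilon>0$, there are a chordal graph $H$ of clique number at most $m$ and a probability distribution $\pi$ on $V(H)$ with the following property. Take any $k$-star subcoloring of any graph containing $H$, let $S$ be its colored set, and put $d(v)=|D(v)\cap V(H)|$. Then*

$$\sum_{v\in S\cap V(H)}\frac{\pi(v)}{d(v)}\le\frac{1+\varepsilon}{m}.$$

*Proof.* Let $L$ and $M$ be large integers. We build $H$ together with a rooted tree of $m$-cliques, starting from a single $m$-clique. For each clique $B$ at depth less than $L$ and each $u\in B$, introduce $M$ new nodes adjacent to $B\setminus\{u\}$. For each such node $v$, the clique $(B\setminus\{u\})\cup\{v\}$ becomes a child of $B$. Every new node is attached to an $(m-1)$-clique, so $H$ is chordal and has clique number $m$.

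Walk down from the root, choosing a child uniformly at random in each step. Let $B_0,\dots,B_L$ be the cliques visited, with $B_t=(B_{t-1}\setminus\{u_t\})\cup\{v_t\}$. Define $\pi(v)=\frac1L\sum_{t=1}^L\Pr[v_t=v]$.

Fix a subcoloring as in the statement. Put $N_t=|B_t\cap S|$ and $\eta(N)=\sum_{i=1}^N1/i$. Then

$$\eta(N_t)-\eta(N_{t-1})=\frac{\mathbf 1[v_t\in S]}{N_t}-\frac{\mathbf 1[u_t\in S]}{N_{t-1}},$$

where a fraction with numerator 0 is read as 0. Given $B_{t-1}$, the node $u_t$ is uniform in $B_{t-1}$. Hence the last fraction has expectation at most $1/m$. Summing over $t$ gives

$$\sum_{t=1}^L\mathbb E\left[\frac{\mathbf 1[v_t\in S]}{N_t}\right]\le\frac Lm+\eta(m).\tag{2}$$

Call step $t$ *bad* if $v_t\in D(u)$ for some $u\in B_{t-1}\cap S$. Given $B_{t-1}$, the node $v_t$ is uniform among $mM$ nodes, and these sets $D(u)$ contain at most $mk$ nodes in total. Thus each step is bad with probability at most $k/M$.

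If $v_t\in S$ and step $t$ is not bad, Lemma 3 gives $B_t\cap S\subseteq D(v_t)$, so $d(v_t)\ge N_t$. In a bad step we still have $d(v_t)\ge1$. By (2),

$$\sum_{v\in S\cap V(H)}\frac{\pi(v)}{d(v)}\le\frac1m+\frac{\eta(m)}{L}+\frac kM.$$

Taking $L$ and $M$ large enough proves the lemma. ∎

The function $f$ enters through the following inequality.

**Lemma 6.** *For all integers $1\le d\le k$, we have $2+f(k-d)\le\big(1+\frac1d\big)f(k)$.*

*Proof.* Write $f(k)=j+\theta$ with an integer $j\ge1$ and $0\le\theta<1$. Then $k=\binom{j+1}{2}+\theta(j+1)$. By concavity, $f$ lies below the line that extends its piece of slope $1/j$. Therefore

$$f(k-d)\le j+\frac{\theta(j+1)-d}{j}=f(k)+\frac{\theta-d}{j}.$$

It follows that

$$f(k)-d\big(2+f(k-d)-f(k)\big)\ \ge\ j+\theta-2d+\frac{d(d-\theta)}{j}\ =\ \frac{(d-j)(d-j-\theta)}{j}.$$

The last expression is nonnegative, because $d-j$ is an integer and $0\le\theta<1$. ∎

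*Proof of Theorem 4.* For the lower bound, let $j=\min\{\lfloor f(k)\rfloor,m\}$ and keep the $j$ heaviest classes of an $m$-coloring. By Proposition 2, their union is $k$-star colorable.

For the upper bound, fix $k$ and $\varepsilon>0$, and put $a_m=(1+\varepsilon)^{m-1}(m+1)/2$. By induction on $m$, we construct a chordal graph $G_m$ of clique number at most $m$, with weights $w^m$ of total $\binom{m+1}{2}$, such that

$$\alpha_\ell^\star(G_m,w^m)\le a_mf(\ell)\qquad\text{for }\ell=0,\dots,k.\tag{3}$$

For $m=1$, take a single node of weight 1.

For $m\ge2$, take $H$ and $\pi$ from Lemma 5, and give each $v\in V(H)$ the weight $m\pi(v)$. For each such $v$, add a separate copy of $G_{m-1}$, multiply its weights by $\pi(v)$, and join all its nodes to $v$. Adding a universal node and gluing two graphs at a node both preserve chordality. Hence $G_m$ is chordal. Its clique number is at most $m$, and its total weight is $m+\binom m2=\binom{m+1}{2}$.

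Inequality (3) is trivial for $\ell=0$. Consider an $\ell$-star subcoloring of $G_m$ with $1\le\ell\le k$ and colored set $S$. If $v\in V(H)$ is uncolored, its copy contributes at most $\pi(v)a_{m-1}f(\ell)$ to the weight of $S$.

If $v$ is colored, its copy lies in $\Gamma[v]$ and thus avoids the $d(v)$ colors that occur on $D(v)\cap V(H)$. By $m\le2a_{m-1}$ and Lemma 6, the node $v$ and its copy together contribute at most

$$\pi(v)\big(m+a_{m-1}f(\ell-d(v))\big)\le\pi(v)\,a_{m-1}\Big(1+\frac1{d(v)}\Big)f(\ell).$$

Summing over $V(H)$ and applying Lemma 5, we obtain

$$w^m(S)\le a_{m-1}\Big(1+\frac{1+\varepsilon}{m}\Big)f(\ell)\le a_mf(\ell).$$

This proves (3). Dividing by the total weight gives $\rho(k,m)\le(1+\varepsilon)^{m-1}f(k)/m$, and we let $\varepsilon\to0$. ∎

**Remark 7.** For other values of $k$, both bounds can be strict. For example, $\rho(2,2)=2/3$, whereas the bounds are $1/2$ and $3/4$.

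To see this, group the nodes of a rooted forest by depth modulo 3. Deleting the lightest group leaves a union of stars, so $\rho(2,2)\ge2/3$. Conversely, take the complete $M$-ary tree with three levels, and spread weight 1 evenly over each level. If a path $u,v,z$ from the root $u$ to a leaf is fully colored with two colors, then $u\notin D(v)$, and hence $v\in D(u)$. This holds for at most a fraction $2/M$ of these paths. The colored weight is therefore at most $2+2/M$.

## 4. The integrality gap for arbitrary weights

We now apply Theorem 4 to the relaxation (1). The *support* of an inequality is the set of nodes $v$ for which some $x_{vc}$ has a nonzero coefficient.

**Theorem 8.** *For every positive integer $k$,*

$$\sqrt{k/2}\ \le\ \frac{k}{f(k)}\ \le\ \gamma(k)\ \le\ \frac{k}{\lfloor f(k)\rfloor}+1\ \le\ \sqrt{k/2}+\frac52.$$

*For every fixed $q$, the lower bound $k/f(k)$ remains true if one adds to (1)*

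- *all inequalities that are valid for $\mathrm P_k(G)$, and*
- *all inequalities that are valid for $\mathrm P_k^\star(G)$ and whose support induces a $q$-colorable graph.*

The upper bound uses the standard randomized rounding argument for coverage problems.

**Lemma 9.** *If $G$ is chordal, then $\alpha_i(G,w)\ge\frac{i}{k+i}\,\mathrm{LP}_k(G,w)$ for all positive integers $i,k$.*

*Proof.* Let $x$ be an optimal solution of the relaxation, and put $y_v=\sum_cx_{vc}\in[0,1]$. The vector $y/k$ satisfies the clique inequalities of the stable set polytope. Hence there is a random stable set that contains each $v$ with probability $y_v/k$. The union of $i$ independent samples is $i$-colorable, and it contains $v$ with probability

$$1-(1-y_v/k)^i\ \ge\ y_v\big(1-(1-1/k)^i\big)\ \ge\ y_v\,\frac{i}{k+i}.$$

Here we used concavity in $y_v$ and the estimate $(1-1/k)^i\le(1+i/k)^{-1}$. ∎

*Proof of Theorem 8.* Write $f(k)=j+\theta$ as in Lemma 6. Proposition 2 gives $\alpha_k^\star\ge\alpha_j$ on chordal graphs, so Lemma 9 yields $\gamma(k)\le k/j+1$. The two outer inequalities follow from $2k=(j+2\theta)(j+1)\ge(j+\theta)^2$ and $k\le j(j+3)/2$.

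For the lower bound, we may assume $q\ge4$. Let $m=qk$, and let $G$ be any chordal graph of clique number at most $m$. We show that the point $\hat x$ with all entries $1/m$ satisfies the strengthened relaxation.

Fix an $m$-coloring of $G$, and assign the $k$ colors to distinct classes uniformly at random. The expected incidence matrix is $\hat x$. Thus $\hat x\in\mathrm P_k(G)$, which also settles the packing and clique inequalities.

Next, let $U\subseteq V$ be partitioned into $q$ stable sets. Coloring one of these sets with a single color is a star subcoloring. The average of the $qk=m$ resulting incidence matrices lies in $\mathrm P_k^\star(G)$ and agrees with $\hat x$ on $U\times[k]$. Hence $\hat x$ satisfies every valid inequality with support in $U$. Since $q\ge4$, this includes the star inequalities.

The objective value of $\hat x$ is $k\,w(V)/m$. By Theorem 4, the gap is at least $k/(m\,\rho(k,m))\ge k/f(k)$. ∎

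For triangular numbers of colors, we obtain the exact cost of the star condition.

**Corollary 10.** *If $k=\binom{j+1}{2}$ with $j\geq 1$, the supremum of $\alpha_k(G,w)/\alpha_k^\star(G,w)$ over weighted chordal graphs is exactly $(j+1)/2$.*

*Proof.* We have $\alpha_k^\star\ge\alpha_j\ge\frac jk\alpha_k$ and $k/j=(j+1)/2$. The matching lower bound follows from the preceding proof, since $\hat x\in\mathrm P_k(G)$. ∎

**Remark 11.** The cutting planes implemented in [9] are the inequalities $\sum_v(x_{vc}+x_{vc'})\le\max\{p,p'\}+1$, where the sum runs over a complete or nearly complete bipartite subgraph with sides of sizes $p$ and $p'$. At $\hat x$, the left-hand side is $2(p+p')/m\le\max\{p,p'\}$. These inequalities therefore do not affect the lower bound either, even for subgraphs that are not induced.

## 5. The integrality gap for bounded weights

The instances of Section 3 are large and have widely varying weights. The next theorem shows to what extent this is necessary.

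**Theorem 12.** *For every positive integer $k$, we have $\gamma(k,1)\le2$. For all integers $k\ge1$ and $W\ge16$,*

$$\gamma(k,W)=\Theta\left(\min\Big\{\sqrt k,\ \frac{\log W}{\log\log\log W}\Big\}\right),\tag{4}$$

*with absolute implied constants. The right-hand side of (4) is also the order of the worst-case gap on chordal graphs with at most $kW$ nodes and arbitrary weights.*

### 5.1. Constructing heavy star subcolorings

We begin with two decomposition lemmas. The first is the argument of Knauer and Ueckerdt [12, Proposition 8], with the deleted nodes counted in cliques.

**Lemma 13.** *Let $G$ be chordal and let $\ell$ be a positive integer. There is a set $S\subseteq V$ such that each component of $G[S]$ has at most $\ell$ nodes and $V\setminus S$ is covered by at most $|S|/\ell$ cliques.*

*Proof.* We use induction on $|V|$. If $|V|\le\ell$, take $S=V$.

Otherwise, let $V_t$ be the set of nodes whose top is $t$ or a descendant of $t$, and choose a lowest vertex $t$ with $|V_t|>\ell$. The set $A=V_t\setminus B_t$ is the union of the sets $V_{t'}$ over the children $t'$ of $t$, and no edge joins two of these sets. If $|A|<\ell$, enlarge $A$ within $V_t$ to exactly $\ell$ nodes.

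In either case, $|A|\ge\ell$, the components of $G[A]$ have at most $\ell$ nodes, and $\Gamma(A)\subseteq B_t$. Apply induction to $G-(A\cup B_t)$. Then add $A$ to the resulting set and $B_t$ to the cover. ∎

The second lemma uses the well-known closure under lowest common ancestors; see, e.g., [7].

**Lemma 14.** *Let $G$ be a chordal graph on $n$ nodes, and let $a\ge2$ be an integer. There are at most $2a$ cliques such that, after deleting their union, every component $K$ has at most $n/a$ nodes and $\Gamma(K)$ is contained in the union of at most two of these cliques.*

*Proof.* Take a working copy of $T$. As long as it contains the tops of more than $n/a$ nodes, mark a lowest vertex whose current subtree has this property, and remove that subtree. Fewer than $a$ vertices are marked. Each component of $T$ minus the marked vertices contains the tops of at most $n/a$ nodes.

Now also mark the lowest common ancestors of all pairs of marked vertices. This at most doubles their number, and the marked set becomes closed under lowest common ancestors. Each unmarked component then has at most one marked neighbor above it and at most one below it.

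Take the bags of the marked vertices as the cliques. The subtrees of all nodes of $K$ lie in a single unmarked component, so $|K|\le n/a$. The subtree of each node in $\Gamma(K)$ contains a marked neighbor of this component. ∎

Giving fresh colors to the separators of a recursive decomposition yields a *centered coloring*, in which every connected subgraph has a color that occurs exactly once; see [13]. We save colors by keeping only one class of each separator and reusing its colors in all components not adjacent to it.

**Proposition 15.** *Let $G$ be chordal, with clique number at most $k$ and at most $kW$ nodes, where $W\geq 1$. Let $a\ge2$ be an integer, and put $R=\lceil\log_aW\rceil$. Then, for all weights $w$,*

$$\alpha_k^\star(G,w)\ge\frac{w(V)}{4(4R+4^a)}.$$

*Proof.* We define a rooted tree of node sets, called *pieces*, with root $V$. A piece $Z$ with $|Z|\le k$ is terminal, and we put $X_Z=Z$. Otherwise, apply Lemma 14 to $G[Z]$, and let $X_Z$ be the union of the resulting cliques. The children of $Z$ are the components of $G[Z\setminus X_Z]$. Every piece has depth at most $R$, and the sets $X_Z$ partition $V$.

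For a nonterminal piece $Z$, call two nodes of $X_Z$ equivalent if they belong to exactly the same ones among its at most $2a$ cliques. There are at most $4^a$ classes, and each is a clique. Put $p=1/(4R+4^a)$. Independently for each nonterminal $Z$, let $Y_Z$ be equal to each class with probability $p$, and empty with the remaining probability. For terminal $Z$, put $Y_Z=Z$. In all cases, $|Y_Z|\le k$.

Define offsets by $o(V)=0$ and, for a child $K$ of $Z$,

$$o(K)=\begin{cases}o(Z)+|Y_Z|&\text{if some node of }Y_Z\text{ has a neighbor in }K,\\ o(Z)&\text{otherwise.}\end{cases}$$

Color $Y_Z$ bijectively with $o(Z)+1,\dots,o(Z)+|Y_Z|$, and leave all other nodes uncolored.

*This is a star subcoloring.* Let $P$ be a nonempty connected set of colored nodes, and let $Z$ be the deepest piece containing $P$. Then $P$ meets $X_Z$, and hence $Y_Z$. If $P$ meets a child $K$ of $Z$, then by connectivity some edge of $G[P]$ joins $K$ to $Y_Z$. All colors used in $K$ therefore exceed $o(Z)+|Y_Z|$. Consequently, the color of each node in $P\cap Y_Z$ occurs only once on $P$. This excludes monochromatic edges, and then also bicolored 4-paths.

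*The offsets are small.* Let $K$ be a child of $Z$. If a class of $X_Z$ has a neighbor in $K$, it meets one of the at most two cliques that Lemma 14 assigns to $K$. It is then contained in that clique. These classes thus have at most $2k$ nodes in total, and $\mathbb E[o(K)-o(Z)]\le2kp$.

It follows that $\mathbb E[o(Z)]\le2kpR\le k/2$ for every piece $Z$. By Markov's inequality, $o(Z)\le k$ with probability at least $1/2$. Since $Y_Z$ is independent of $o(Z)$, each node receives a color in $[2k]$ with probability at least $p/2$.

In some outcome, these $2k$ colors carry weight at least $p\,w(V)/2$. Keeping the $k$ heaviest of them proves the assertion. ∎

### 5.2. Instances with a large gap

As in [5], our instances are built on a tree whose levels have equal total weight. To keep the range of the weights small, the tree must have small degree. This is achieved by the following lemma. Its property (c) is the defining property of a disperser, see [14]; we additionally need the sets to shrink gradually along the tree.

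We use Janson's inequality [10, Theorem 2.14] in the following form. Let $\xi=\sum_iI_i$, where $I_i$ indicates that all coins in a given set show heads, and all coins are independent. Let $\bar\Delta$ be the sum of $\mathbb E[I_iI_{i'}]$ over the ordered pairs whose sets intersect, including $i=i'$. Then

$$\Pr[\xi\le\mathbb E\xi-t]\le\exp\big(-t^2/(2\bar\Delta)\big)\qquad\text{for }0\le t\le\mathbb E\xi.$$

**Lemma 16.** *There is a constant $h_0$ such that the following holds for every integer $h\ge h_0$, with $r=2^h$ and $M=512h$. There are sets $X_\sigma\subseteq[r^2]$, indexed by the words $\sigma$ over $[M]$ of length $|\sigma|\le h$, such that:*

(a) *$X_\emptyset=[r^2]$, and $X_{\sigma'}\subseteq X_\sigma$ whenever $\sigma$ is a prefix of $\sigma'$;*

(b) *$|X_\sigma|\le2r^2\,2^{-|\sigma|}$;*

(c) *every $Y\subseteq[r^2]$ with $|Y|\ge4r$ meets $X_\sigma$ for at least half of the words $\sigma$ of length $h$.*

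*Proof.* Toss an independent fair coin for each pair consisting of an element $u\in[r^2]$ and a nonempty word of length at most $h$. Put $u$ into $X_\sigma$ if its coins for all nonempty prefixes of $\sigma$, including $\sigma$ itself, show heads. Then (a) holds.

The size of $X_\sigma$ is binomially distributed with mean $r^22^{-|\sigma|}\ge r$. By Chernoff's bound, (b) fails with probability at most $2M^he^{-r/3}$. This tends to 0 as $h\to\infty$.

For (c), put $\nu=(M/2)^h=M^h/r$. Fix an element $u$ and a set $\Sigma$ of at least $M^h/2$ words of length $h$. Let $\xi$ count the words $\sigma\in\Sigma$ with $u\in X_\sigma$, so that $\mathbb E\xi\ge\nu/2$. At most $M^{2h-i}$ ordered pairs of words have a longest common prefix of length $i$. For each such pair, both sets contain $u$ with probability $2^{-(2h-i)}$. Hence

$$\bar\Delta\le\nu^2\sum_{i\ge1}(2/M)^i\le\frac{4\nu^2}{M},\qquad\text{and so}\qquad\Pr[\xi\le\nu/4]\le e^{-M/128}.\tag{5}$$

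Now fix $Y$ with $|Y|=4r$, and reveal the coins of its elements one element at a time. A word $\sigma$ of length $h$ is *covered* once $X_\sigma$ contains a revealed element. A step *fails* if at least half of the words are uncovered before it and it covers at most $\nu/4$ new words. By (5), each step fails with conditional probability at most $e^{-M/128}$.

Suppose that $Y$ violates (c). Then every step that does not fail covers more than $M^h/(4r)$ new words. There are fewer than $2r$ such steps, so at least $2r$ steps fail. This has probability at most $2^{4r}e^{-rM/64}$.

There are at most $r^{8r}$ choices of $Y$. Thus (c) fails with probability at most $\big(16(2/e)^{8h}\big)^r$, which also tends to 0. ∎

**Proposition 17.** *Let $h,r,M$ be as in Lemma 16, and let $k\ge6r^2$. There is a $k$-colorable chordal graph $G$ with at most $kM^r$ nodes and with weights in $[1,M^r]$ such that*

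$$\mathrm{LP}_k(G,w)=w(V)\ge\frac r{40}\,\alpha_k^\star(G,w).$$

*Proof.* Put $b=\lfloor k/(6r^2)\rfloor$, so that $k/12\le br^2\le k/6$. For a word $\sigma$ longer than $h$, let $X_\sigma$ be the set that belongs to its prefix of length $h$.

Let $T$ be the tree of words over $[M]$ of length less than $r$. For each $\tau\in T$, introduce the node set $U_\tau=\{\tau\}\times[r^2]\times[b]$. Represent the node $(\tau,u,\beta)$ by

$$\{\tau\sigma\in T:\ u\in X_\sigma\}.$$

By (a), this is a subtree with top $\tau$. Let $G$ be the intersection graph of these subtrees. It is chordal, each $U_\tau$ is a clique, and it has at most $kM^r$ nodes. By (b), every bag has size at most

$$\sum_{i=0}^{r-1}2br^2\,2^{-\min\{i,h\}}\le2br^2\big(2+r2^{-h}\big)=6br^2\le k.$$

Hence $G$ is $k$-colorable. The point with all entries $1/k$ satisfies (1), so $\mathrm{LP}_k(G,w)=w(V)$ for all weights.

Give each node of $U_\tau$ the weight $M^{-|\tau|}$. Multiplication by $M^{r-1}$ moves these weights into the required range and changes no ratio. The total weight is $w(V)=br^3\ge rk/12$. It remains to show that the colored set $S$ of any $k$-star subcoloring satisfies $w(S)\le10k/3$.

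Choose a word of length $r+h$ uniformly at random. For $0\le i<r$, let $\tau_i$ consist of its first $i$ letters and $\sigma_i$ of the following $h$ letters. Define

$$Q_i=\{\tau_i\}\times X_{\sigma_i}\times[b],\qquad A_i=U_{\tau_i}\cap\bigcup_{v\in Q_i\cap S}D(v).$$

By (a), each node of $Q_i$ is adjacent to all nodes of $U_{\tau_{i'}}$ for $i<i'<r$. By the definition of $D(v)$, no color of $A_i$ occurs on these later cliques. Since each $A_i$ is itself a clique, all nodes of $A_0\cup\dots\cup A_{r-1}$ have distinct colors. Therefore

$$\sum_{i=0}^{r-1}|A_i|\le k.\tag{6}$$

Now condition on $\tau_i$, and put $S_i=S\cap U_{\tau_i}$. For $z\in S_i$, let $I(z)=\{v\in S_i:z\in D(v)\}$. Let $F$ be the set of nodes $z\in S_i$ with $|I(z)|<4rb$. Lemma 3, applied to the nodes and pairs of the clique $F$, gives $\sum_{z\in F}|I(z)|\ge|F|(|F|+1)/2$. Hence $|F|\le8rb$.

For $z\in S_i\setminus F$, the nodes of $I(z)$ have at least $4r$ distinct second coordinates. The word $\sigma_i$ is uniform and independent of $\tau_i$. By (c), the set $I(z)$ meets $Q_i$ with probability at least $1/2$, and in that case $z\in A_i$. Thus

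$$|S_i|\le2\,\mathbb E\big[\,|A_i|\ \big|\ \tau_i\big]+8rb.$$

Taking expectations, summing over $i$, and using (6), we conclude that

$$w(S)=\sum_{i=0}^{r-1}\mathbb E|S_i|\le2k+8br^2\le\frac{10k}{3}.\qquad∎$$

*Proof of Theorem 12.* For unit weights, take $S$ from Lemma 13 with $\ell=k$. This set is $k$-star colorable, since each component can be colored injectively. For any $x\ge0$ satisfying (1), the nodes of $S$ contribute at most $|S|$ to the objective. Each of the at most $|S|/k$ covering cliques contributes at most $k$. Hence $\gamma(k,1)\le2$.

For the upper bound in (4), let $V'$ be a $k$-colorable set of maximum weight. By Lemma 9, $\mathrm{LP}_k(G,w)\le2w(V')$. Apply Lemma 13 to $G[V']$ with $\ell=kW$. Every clique of this graph has weight at most $kW$, so the resulting set $S$ satisfies $w(V'\setminus S)\le|S|\le w(S)$. Applying Proposition 15 to each component of $G[S]$ gives

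$$\gamma(k,W)\le16\big(4\lceil\log_aW\rceil+4^a\big)\qquad\text{for every integer }a\ge2.$$

Choose $a=\max\{2,\lfloor\frac14\log\log W\rfloor\}$. Then $4^a\le16+\sqrt{\log W}$, and the bound is $O(\log W/\log\log\log W)$. For graphs with at most $kW$ nodes and arbitrary weights, apply Proposition 15 directly to $G[V']$. In both settings, the bound $O(\sqrt k)$ follows from Theorem 8.

For the lower bound, put $g=\log W/\log\log\log W$. If $\min\{\sqrt{k/6},g/10\}<2^{h_0+1}$, the right-hand side of (4) is bounded by an absolute constant, and it suffices that the gap is at least 1.

Otherwise, let $r=2^h$ be the largest power of 2 not exceeding this minimum. Then $h\ge h_0$, $6r^2\le k$, and $h\le\log\log W$. With $M=512h$, we have

$$\log(M^r)\le\frac g{10}\big(9+\log\log\log W\big)\le\log W.$$

Proposition 17 now gives an instance with weights in $[1,W]$, at most $kW$ nodes, and gap at least $r/40=\Omega(\min\{\sqrt k,g\})$. ∎

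## 6. Conclusions

On chordal graphs, the relaxation (1) is accurate up to a constant factor when the weights lie in a fixed range, while its worst-case gap for general weights is $\sqrt{k/2}+O(1)$. By Theorem 8, cutting planes that reduce this gap below $k/f(k)$ must use the star condition on supports of unbounded chromatic number. Finding such a family that can be separated efficiently is a natural next step.

Two quantities are not determined exactly. For non-triangular $k$, Theorem 4 leaves an interval of length less than $1/m$ for $\rho(k,m)$, and Remark 7 shows that the true value can lie in its interior. The additive constant in $\gamma(k)$ is also open. Finally, as in [9], our weights depend only on the nodes; objectives that also depend on the colors are not covered by our upper bounds.
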